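# One Extra Sensor Makes a Typical Linear Dynamical System Learnable from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning the weight matrices of a partially observed linear system depend on a condition number, usually the smallest Hankel singular value $\sigma_{\min}$. We determine its size when the dynamics are arbitrary and the sensors are isotropic Gaussian relative to the state covariance. Fix $m$ inputs, $p$ outputs and a stability margin, and let the order $n$ grow. If $p>m$, then $\sigma_{\min}^2\gtrsim n^{-m/(p-m)}$ for every controllable pair $(\mathbf A,\mathbf B)$. For every pair in Brunovsky form this is sharp up to a constant, and $\sigma_{\min}$ is exponentially small if $p\le m$. We then determine the local minimax sample complexity of recovering the Brunovsky weights, with errors measured on the stationary state. With $r=pm$ channels, it is exponential in $n$ for $r=1$, and it is $n^{r/(r-1)}$ up to logarithms for $r\ge2$. The proof rests on the fact that the Schur algorithm, run on Gaussian data, has independent rotations.

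## 1 Introduction

A stable linear time-invariant system with $m$ inputs and $p$ outputs produces a trajectory according to
$$
\mathbf h_{t+1}=\mathbf A\mathbf h_t+\mathbf B\mathbf u_t,\qquad \mathbf y_t=\mathbf C\mathbf h_t+\mathbf D\mathbf u_t+\boldsymbol\zeta_t. \tag{1}
$$
The learner sees $N$ input-output pairs but never the state. Regression estimates the Markov parameters $\mathbf C\mathbf A^k\mathbf B$. Passing from these to the weight matrices amplifies the noise by a factor that depends on the system.

Reyhanian and Haupt [1] carry out this second step for systems in Brunovsky canonical form, by solving linear equations built from the transfer function. Their error bound contains the inverse of the smallest singular value of these equations, which they do not estimate. It therefore leaves open whether the ground truth weights can be learned from a number of samples polynomial in the order. We answer this question for typical systems and find the exponent.

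### 1.1 Relevant Work

**Linear Dynamical Systems.** Hardt, Ma and Recht [2] learn the input-output map in Brunovsky form under a condition on the characteristic polynomial. The Ho–Kalman guarantees of [3, 4, 5] depend on $1/\sigma_{\min}$. The polynomial-time algorithm of [6] assumes well-conditioned observability and controllability matrices.

Known results on such quantities are mostly negative. Exponentially hard systems are constructed in [7]. Sun, Li and Mo [8] prove lower bounds that are superpolynomial in $n/(pm)$ for systems with real poles. Mullhaupt and Riedel [9] prove exponential ill-conditioning of Gramians in several standard coordinate systems. To our knowledge, no earlier work gives a polynomial lower bound on $\sigma_{\min}$ for arbitrary dynamics and a fixed number of random sensors.

**Zeros and Analytic Functions.** Tall transfer functions are generically free of zeros [10], whereas the determinant of a square Gaussian power series has zeros in the unit disc [11, 12]. This suggests the threshold $p>m$, but gives no rate. The link between invertibility and the corona theorem is due to Fuhrmann [13].

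We use the $\bar\partial$ approach to corona problems [14], a discretization in the style of [15], and the generalized Schur algorithm [16]. Extracting independent parameters by repeatedly rotating a random matrix is a familiar device [17, 18]. Our estimator combines Hankel-norm approximation [19] with reweighted linear equations, as in [20, 21].

### 1.2 Summary of Contributions

Table 1 lists the main results. The lower bounds on sample complexity hold for all estimators. We also show that, with two or more channels, a small random perturbation of an arbitrary $\mathbf C$ gives polynomial conditioning for all stable denominators of polynomial size at once.

*Table 1: Typical systems in Brunovsky form, with arbitrary poles of modulus at most $\rho<1$.*

| Quantity | Exponential regime | Polynomial regime |
|---|---|---|
| $\sigma_{\min}^{-2}$ | $p\le m$ | $\Theta(n^{m/(p-m)})$ for $p>m$ |
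| Samples to find the state dimension | $p\le m$ | $\tilde O(n^{p/(p-m)})$ for $p>m$ |
| Samples to learn the canonical weights | $pm=1$ | $\tilde\Theta(n^{pm/(pm-1)})$ for $pm\ge2$ |

## 2 Problem Setup

**Notation.** A prime denotes the transpose, a star the adjoint, and a dot the complex derivative. The norm $\|\cdot\|$ is Euclidean or spectral. We identify a sequence $(x_j)_{j\ge0}$ with $\sum_jx_jz^j$ in the Hardy space $H^2$, so $z$ is the unit delay. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the unit circle with normalized measure. We write $P_+$ for the projection onto $H^2$ and $\mathcal S$ for the backward shift.

The integers $m,p$ and a failure probability $\delta\in(0,1)$ are fixed. The letter $K$ denotes a large constant that may change from line to line. It depends only on $m,p,\delta$, and also on $\rho$ when we assume $\rho(\mathbf A)\le\rho<1$. When intersecting finitely many events we decrease $\delta$ without comment. For $p>m$, put
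$$d=p-m,\qquad \alpha=m/d .$$

**Setup.** The system starts at rest. The vectors $\mathbf u_t$ and $\boldsymbol\zeta_t$ are independent standard Gaussians. The pair $(\mathbf A,\mathbf B)$ is stable and controllable, with stationary state covariance $\mathbf P=\sum_k\mathbf A^k\mathbf B\mathbf B'\mathbf A'^k$. The Hankel singular values $\sigma_i$ are the square roots of the eigenvalues of $\mathbf P\sum_k\mathbf A'^k\mathbf C'\mathbf C\mathbf A^k$.

We call the system **typical** if
$$\mathbf C=\mathbf Z\mathbf P^{-1/2},\qquad \mathbf Z\text{ with independent }\mathcal N(0,1)\text{ entries}. \tag{2}$$
This law does not depend on the choice of state coordinates. It makes the strictly proper part of the transfer function a standard Gaussian vector, in the $H^2$ norm, among those compatible with $(\mathbf A,\mathbf B)$. If $\mathbf P$ is ill-conditioned, then $\mathbf C$ is large in weakly excited directions, so our results do not conflict with [8, 9]. Section 4.3 treats independent entries in canonical coordinates.

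In **Brunovsky form** the state has dimension $nm$, and
$$\mathbf A=\mathbf A_0\otimes\mathbf I_m,\qquad \mathbf B=\mathbf e_n\otimes\mathbf I_m,\qquad \mathbf C=[\mathbf C_1\ \cdots\ \mathbf C_n].$$
Here $\mathbf A_0$ is the companion matrix with last row $-(a_n,\dots,a_1)$. The transfer function is $\mathbf D+z\varphi(z)$, where
$$\varphi=c/q,\qquad q(z)=1+a_1z+\dots+a_nz^n,\qquad c(z)=\sum_{j=1}^n\mathbf C_jz^{n-j}.$$

Each entry of $\varphi$ lies in the space $\mathcal K=\{v/q:\deg v<n\}$. Let $b(z)=z^nq(1/z)/q(z)$ be the Blaschke product whose zeros are the eigenvalues $\lambda_i$ of $\mathbf A_0$. Let $\Pi$ be the projection onto $\mathcal K$, applied entrywise. We use the standard facts that $\mathcal K=H^2\ominus bH^2$ is invariant under $\mathcal S$, and that $\Pi^\perp x=bP_+(\bar bx)$. Also, for an orthonormal basis $(e_i)$ of $\mathcal K$, $|z|=1$ and $\rho(\mathbf A)\le\rho$,
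$$\sum_i|e_i(z)|^2=|\dot b(z)|=\sum_i\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}\in\Big[\frac{(1-\rho)n}{2},\frac{2n}{1-\rho}\Big]. \tag{3}$$

## 3 Hankel Singular Values of Typical Systems

### 3.1 The Delay Line

Let $F_0,F_1,\dots$ be independent standard Gaussian $m\times p$ matrices. For a sequence $x$ in $\mathbb R^m$, define
$$(\mathcal Fx)_k=\sum_{j\ge0}F_j'x_{k+j},\qquad k\ge0 .$$
Define the $mL\times mL$ matrix $Q_L$ by $x'Q_Lx=\|\mathcal Fx\|_2^2$ for $x$ supported on $\{0,\dots,L-1\}$. It is the observability Gramian of a delay line of length $L$ with Gaussian sensors.

**Theorem 1.** *For every $L\ge1$, the following hold with probability at least $1-\delta$.*

*(a) If $p>m$, then $L^\alpha/K\le\|Q_L^{-1}\|\le\operatorname{Tr}Q_L^{-1}\le KL^\alpha$.*

*(b) There is a unit vector $x=(x_0,\dots,x_{L-1})$ with $\sum_j\|x_j\|\le K$ and*
$$x'Q_Lx\le\begin{cases}KL^{-\alpha},&p>m,\\ Ke^{-L/K},&p\le m.\end{cases}$$

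The exponent comes from a count of volume. In $L$ steps, the Schur algorithm contracts volume in a $(p-m)$-dimensional kernel by $L^{-m/2}$. Its rotations are independent, which forces this contraction to be shared equally among the $p-m$ directions. Appendix A makes this precise.

### 3.2 Arbitrary Dynamics

Every typical system is a restriction of the same operator $\mathcal F$ to a subspace. Theorem 1 therefore transfers to all of them.

**Theorem 2.** *For a typical system, the following hold with probability at least $1-\delta$.*

*(a) Let $(\mathbf A,\mathbf B)$ be any stable controllable pair with state dimension $n$, and let $p>m$. Then*
$$\sum_i\sigma_i^{-2}\le KL^{m/(p-m)},\qquad L=\frac{n+\log\frac1{1-\rho(\mathbf A)}}{1-\rho(\mathbf A)} .$$

*(b) Let $(\mathbf A,\mathbf B)$ be in Brunovsky form with $\rho(\mathbf A)\le\rho$, and let $n\ge K$. If $p>m$, then*
$$n^{-m/(p-m)}/K\le\sigma_{\min}^2\le Kn^{-m/(p-m)} .$$
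*If $p\le m$, then $\sigma_{\min}^2\le Ke^{-n/K}$.*

The poles may be real, clustered or repeated. Every controllable single-input pair is similar to one in Brunovsky form, so part (b) covers all of them.

**Corollary 1.** *Consider a typical system with $\rho(\mathbf A)\le\rho$ and $n\ge K$.*

- *If $p>m$, an upper bound $n$ on the state dimension and $Kn^{p/(p-m)}\log^6n$ samples suffice to find that dimension with probability $1-\delta$.*
- *If $p\le m$ and the system is in Brunovsky form, then with probability $1-\delta$ there is a system of smaller state dimension whose trajectory law is within total variation $1/2$ of the true one for all $N\le e^{n/K}/K$.*

## 4 Recovery of the Canonical Weight Matrices

We now take the setting of [1], where the learner knows $n$ and the Brunovsky structure. We measure the errors in the two equations of (1) on the stationary state:
$$\mathcal L=\|(\hat{\mathbf A}-\mathbf A)\mathbf P^{1/2}\|_F^2+\|(\hat{\mathbf C}-\mathbf C)\mathbf P^{1/2}\|_F^2=m\Big\|\frac{\hat q-q}q\Big\|_2^2+\Big\|\frac{\hat c-c}q\Big\|_2^2 .$$
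This is the squared Frobenius error of [1] when $q=1$. The two are comparable whenever $|q|$ is bounded above and below on the circle. For scale, $\|\mathbf C\mathbf P^{1/2}\|_F^2$ is of order $n$ under (2).

All $r=pm$ entries of $\varphi$ share one denominator, so from now on we list them in a column vector. Define
$$M:\mathcal K\to(H^2)^r,\qquad Mx=\Pi^\perp(z\varphi x),$$
with singular values $s_1\ge\dots\ge s_n$. The vector $Mx$ is the part of a change in the denominator that no change in the numerators can cancel. Let $\Gamma_\varphi x=(\sum_j\varphi_{i+j}x_j)_i$ be the Hankel operator of $\varphi$.

**Lemma 1.** *The operator $\Gamma_\varphi$ vanishes on $\mathcal K^\perp$, and its singular values on $\mathcal K$ are the $s_i$. For a typical system, $(\|Mx\|_2)_{x\in\mathcal K}$ has the same law as $(\|\mathcal Fx\|_2)_{x\in\mathcal K}$ with $(m,p)$ replaced by $(1,r)$.*

### 4.1 A Lower Bound for All Estimators

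**Theorem 3.** *Take a typical Brunovsky system with $\rho(\mathbf A)\le\rho$ and $n\ge K$. With probability at least $1-\delta$ over $\mathbf C$, the following holds for every $N$. There is a second stable Brunovsky system of the same order such that every estimator, under one of the two systems, has with probability at least $1/4$*
$$\mathcal L\ge\frac1K\min\Big\{n,\frac{n^{r/(r-1)}}N\Big\}\quad(r\ge2),\qquad\qquad \mathcal L\ge\frac1K\min\Big\{n,\frac{e^{n/K}}N\Big\}\quad(r=1).$$

This is a local minimax bound among stable systems of order $n$. The second system depends on the first and may have a smaller stability margin.

### 4.2 A Matching Algorithm

The algorithm enforces the relation $q\varphi=c$, as in [1]. It weights this relation by a preliminary denominator, and it uses an independent estimate as an instrument.

**Algorithm 1.** Input: $n$, a horizon $T$, and $\{\mathbf u_t,\mathbf y_t\}_{t=1}^N$.

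1. Split the times $T,\dots,N$ into two halves. On each half, regress $\mathbf y_t$ on $\mathbf u_t,\dots,\mathbf u_{t-T+1}$. This gives polynomial estimates $\varphi^{(1)},\varphi^{(2)}$ of $\varphi$.
2. Compute an optimal Hankel-norm approximation $\varphi^{(0)}$ of $\varphi^{(1)}$ of order $n$. Let $q_0$ be its denominator, with associated $\mathcal K_0,\Pi_0,b_0$.
3. Put $M_ix=\Pi_0^\perp(z\varphi^{(i)}x)$ for $x\in\mathcal K_0$. Solve $M_1^*(M_2\hat x+\Pi_0^\perp\varphi^{(2)})=0$.
4. Return $\hat q=q_0(1+z\hat x)$ and $\hat c=q_0\Pi_0\big(\varphi^{(2)}(1+z\hat x)\big)$.

After the regressions, it uses only matrix computations in dimension $O(T)$. Its guarantee needs no randomness in $\mathbf C$.

**Theorem 4.** *Take any stable Brunovsky system with $s_n>0$, and put $\ell=\log\frac N{1-\rho(\mathbf A)}$. Suppose $N\ge3$ and*
$$T\ge n,\qquad\sum_{k\ge T-1}\|\varphi_k\|\le\frac1N,\qquad N\ge KT\ell^4\max\{1,s_n^{-2}\}.$$
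*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal L\le\frac KN\Big(n+(1+\|\varphi\|_\infty^2)\sum_is_i^{-2}\Big).$$

**Corollary 2.** *Take a typical Brunovsky system with $r\ge2$, $\rho(\mathbf A)\le\rho$ and $n\ge K$. Let $T=\lceil n\log^2N\rceil$ and $N\ge Kn^{r/(r-1)}\log^6n$. With probability at least $1-\delta$,*
$$\mathcal L\le K\,\frac{n^{r/(r-1)}\log n}{N}.$$

The algorithm is not told $\rho$. By Theorem 3 and Corollary 2, reaching loss $\epsilon\le1$ takes $n^{r/(r-1)}/\epsilon$ samples, up to powers of $\log n$. One channel requires exponentially many samples, two require $n^2$, and three require $n^{3/2}$.

### 4.3 Perturbed Sensors

Polynomial conditioning does not rely on the law (2).

**Theorem 5.** *Let $r\ge2$, $n\ge2$ and $\mathbf C=\bar{\mathbf C}+\tau\mathbf Z$, where $\|\bar{\mathbf C}\|_F\le1$ and $0<\tau\le1$. With probability at least $1-\delta$, simultaneously for every stable $q$,*
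$$s_n\ge(\tau/n)^K/\|q\|_\infty .$$

The case $\bar{\mathbf C}=0$, $\tau=1$ is the sensor law in the experiments of [1]. With Theorem 4, it gives a sample complexity in Frobenius norm that is polynomial in $n$, $1/\tau$, $1/(1-\rho(\mathbf A))$, $\|q\|_\infty$ and $\|1/q\|_\infty$.

## 5 Concluding Remarks and Future Directions

For typical sensors, the condition number of system identification is polynomial as soon as outputs outnumber inputs. When the Brunovsky structure is known, any second channel has the same effect. In both cases we found the exact exponent.

We have not tracked the dependence on $m$ and $p$, which matters when they grow with $n$. We do not know the sharp exponent in Theorem 5. A learner who is told the stability margin in advance may be able to beat the polynomial bound of Theorem 3, and it would be useful to know by how much.

## References

[1] N. Reyhanian and J. Haupt. Online stochastic gradient descent learns linear dynamical systems from a single trajectory. arXiv:2102.11822, 2021.

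[2] M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018.

[3] S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722.

[4] T. Sarkar, A. Rakhlin and M. Dahleh. Finite time LTI system identification. *JMLR* 22, 2021.

[5] A. Tsiamis and G. Pappas. Finite sample analysis of stochastic system identification. *CDC*, 2019.

[6] A. Bakshi, A. Liu, A. Moitra and M. Yau. A new approach to learning linear dynamical systems. *STOC*, 2023.

[7] A. Tsiamis and G. Pappas. Linear systems can be hard to learn. *CDC*, 2021.

[8] S. Sun, J. Li and Y. Mo. Finite sample performance analysis of MIMO systems identification. arXiv:2310.11790.

[9] A. Mullhaupt and K. Riedel. Exponential condition number of solutions of the discrete Lyapunov equation. *IEEE Trans. Signal Process.* 52, 2004.

[10] B. Anderson and M. Deistler. Properties of zero-free transfer function matrices. *SICE J. Control Meas. Syst. Integr.* 1, 2008.

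[11] Y. Peres and B. Virág. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.* 194, 2005.

[12] M. Krishnapur. From random matrices to random analytic functions. *Ann. Probab.* 37, 2009.

[13] P. Fuhrmann. On the corona theorem and its application to spectral problems in Hilbert space. *Trans. AMS* 132, 1968.

[14] L. Hörmander. Generators for some rings of analytic functions. *Bull. AMS* 73, 1967.

[15] D. Luecking. Trace ideal criteria for Toeplitz operators. *J. Funct. Anal.* 73, 1987.

[16] T. Kailath and A. Sayed. Displacement structure: theory and applications. *SIAM Review* 37, 1995.

[17] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.* 43, 2002.

[18] R. Killip and I. Nenciu. Matrix models for circular ensembles. *IMRN*, 2004.

[19] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.

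[20] C. Sanathanan and J. Koerner. Transfer function synthesis as a ratio of two complex polynomials. *IEEE Trans. Autom. Control* 8, 1963.

[21] M. Galrinho, C. Rojas and H. Hjalmarsson. Parametric identification using weighted null-space fitting. *IEEE Trans. Autom. Control* 64, 2019.

[22] M. Rosenblum. A corona theorem for countably many functions. *Integral Equations Operator Theory* 3, 1980.

## A Analysis of the Delay Line

Put $f(z)=\sum_kF_kz^k$ and $h=h(z)=1-|z|^2$. We assume $p>m$ until the last part of Section A.6.

### A.1 The Schur Recursion

Start from $f_0=f$. Given $f_k$, let $\Lambda_k$ be the lower triangular Cholesky factor of $f_k(0)f_k(0)'$. The $p\times m$ matrix $V_k=(\Lambda_k^{-1}f_k(0))'$ has orthonormal columns. Complete it to an orthogonal matrix $U_k$ by a fixed measurable rule depending only on $V_k$.

Since $f_k(0)U_k=[\Lambda_k\ \ 0]$, the formula
$$f_{k+1}=f_kU_k\operatorname{diag}(I_m,z^{-1}I_d)$$
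defines an analytic function. Write $f_{k+1}(0)=[\Lambda_k\ \ \Xi_{k+1}]$, which again has full row rank. Set
$$\Psi_L=U_0\operatorname{diag}(zI_m,I_d)\cdots U_{L-1}\operatorname{diag}(zI_m,I_d),\qquad\Theta_L=z^L\Psi_L^{-1}.$$
Both are matrix polynomials, unitary on the circle and contractive in the disc. They satisfy
$$f\Psi_L=z^Lf_L,\qquad|\det\Psi_L|=|z|^{mL}. \tag{4}$$

**Lemma 2.** *The matrices $F_0,\Xi_1,\dots,\Xi_k$ and the coefficients of $f_k$ of positive order are independent and standard Gaussian. The matrices $V_0,V_1,\dots$ are independent.*

*For $k\ge1$, let $J_k$ be the first $m$ rows of $V_k$ and $S_k$ the last $d$ rows. Then $(J_k,S_k)$ and $(J_k,-S_k)$ have the same law. There is a constant $K_1$ such that, for $0\le\theta\le k/K_1$,*
$$\mathbb ES_kS_k'=\frac m{p+kd}I_d,\qquad\mathbb E\|S_k\|^4\le\frac{K_1}{k^2},\qquad\mathbb Ee^{\theta\|S_k\|^2}\le e^{K_1\theta/k}.$$

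*Proof.* The rotation $U_k$ is a function of $G_k=[F_0\ \Xi_1\cdots\Xi_k]$. By induction, the coefficients of $f_kU_k$ of positive order are therefore standard Gaussian and independent of $G_k$. Their entries are rearranged into $\Xi_{k+1}$ and the coefficients of $f_{k+1}$ of positive order. This proves the first claim.

Next, $\Lambda_k\Lambda_k'=G_kG_k'$. By the Bartlett decomposition, $\Lambda_k^{-1}G_k$ is a uniformly distributed $m\times(p+kd)$ matrix with orthonormal rows, independent of $\Lambda_k$.

The matrices $V_0,\dots,V_k$ do not change when $G_k$ is multiplied on the left by a lower triangular matrix with positive diagonal. Hence they are functions of $\Lambda_k^{-1}G_k$. Since $V_{k+1}$ is a function of $(\Lambda_k,\Xi_{k+1})$, it is independent of them.

The symmetry follows from $\Xi_k\mapsto-\Xi_k$. Finally, $S_k'$ consists of the last $d$ columns of $\Lambda_k^{-1}G_k$. Its entries are uncorrelated, and each is a coordinate of a uniform unit vector in $\mathbb R^{p+kd}$. This gives the moment bounds. ∎

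### A.2 Every Direction Contracts

**Lemma 3.** *For $t\ge1$ and $|z|<1$, we have $\mathbb E\|\Psi_L(z)\|^{2t}\le K_t(Lh)^{-t\alpha}$, where $K_t$ depends only on $t,m,p$.*

*Proof.* Fix a unit row vector $x_0$. Write $x_0\Psi_k(z)=x_k=(\xi_k,\eta_k)\in\mathbb C^m\times\mathbb C^d$. With $y=\xi_kJ_k+\eta_kS_k$, we have
$$\xi_{k+1}=zy,\qquad\|\eta_{k+1}\|^2=\|x_k\|^2-\|y\|^2 .$$

Let $\kappa=6K_1t^2+\alpha$. For $k\ge k_0=\lceil\kappa/h\rceil$, define
$$w_k=\frac\kappa{kh}\le1,\qquad W_k=\|\eta_k\|^2+w_k\|\xi_k\|^2,\qquad a=\frac{\|\xi_k\|^2}{W_k}\le\frac k\kappa .$$
If $W_k=0$, all later vectors vanish and there is nothing to prove.

We have $W_{k+1}\le\|x_k\|^2-(1-w_k+\kappa/k)\|y\|^2$. Since $J_k$ is square and $J_k'J_k+S_k'S_k=I$, we also have $\|\xi_kJ_k\|^2\ge(1-\|S_k\|^2)\|\xi_k\|^2$. Expanding $\|y\|^2$ gives
$$\frac{W_{k+1}}{W_k}\le1-\frac{\kappa a}k+a\|S_k\|^2-(1-w_k)\frac{\|\eta_kS_k\|^2}{W_k}+\beta ,$$
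where the cross term $\beta$ is odd in $S_k$ and $|\beta|\le2\sqrt a\,\|S_k\|$.

Use $1+u\le e^u$ and average over the sign of $S_k$, with $\cosh u\le e^{u^2/2}$. Conditionally on $x_k$, Cauchy–Schwarz then gives
$$\mathbb E\Big(\frac{W_{k+1}}{W_k}\Big)^t\le e^{-t\kappa a/k}\Big(\mathbb Ee^{6t^2a\|S_k\|^2}\Big)^{1/2}\Big(\mathbb Ee^{-2t(1-w_k)\|\eta_kS_k\|^2/W_k}\Big)^{1/2}.$$

By Lemma 2, the first square root is at most $e^{3K_1t^2a/k}$. For the second, use $e^{-u}\le1-u+u^2/2$ and
$$(1-w_k)\|\eta_k\|^2/W_k=(1-w_k)(1-w_ka)\ge1-w_k-a .$$
It is at most $\exp\big(-t\alpha(1-w_k-a)/k+K_t/k^2\big)$. By the choice of $\kappa$, the terms containing $a$ have a nonpositive sum. Thus
$$\mathbb EW_{k+1}^t\le\exp\Big(-\frac{t\alpha}k+\frac{t\alpha w_k}k+\frac{K_t}{k^2}\Big)\mathbb EW_k^t .$$

Now $\sum_{k\ge k_0}w_k/k\le2$ and $W_{k_0}\le1$. Hence $\mathbb E\|\eta_k\|^{2t}\le K_t(kh)^{-t\alpha}$. This bound is trivial for $1\le k<k_0$.

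Finally, $\|x_{k+1}\|^2=(1-h)\|x_k\|^2+h\|\eta_{k+1}\|^2$. Iterating from $\lfloor L/2\rfloor$ and applying Jensen's inequality gives
$$\mathbb E\|x_L\|^{2t}\le e^{-Lh/2}+\max_{L/2<k\le L}\mathbb E\|\eta_k\|^{2t}\le K_t(Lh)^{-t\alpha}.$$
Apply this to the $p$ coordinate vectors $x_0$. ∎

### A.3 A Formula for the Inverse

Write $\Psi=\Psi_L$ and $\Theta=\Theta_L$. Congruences are modulo $z^L$.

**Lemma 4.** *There is a $p\times m$ polynomial $X=\sum_{i<L}H_iz^{L-1-i}$ with $Xf\equiv\Theta$, $\Psi X\equiv0$, and*
$$u'Q_L^{-1}u=\|Xu\bmod z^L\|_2^2\quad\text{for all }u.$$
*In particular, with $H_i=0$ for $i\ge L$,*
$$\operatorname{Tr}Q_L^{-1}=\sum_i(i+1)\|H_i\|_F^2,\qquad(Q_L^{-1})_{j0}=\sum_iH_{i+j}'H_i. \tag{5}$$

*Proof.* On polynomials of degree below $L$, the operator $\mathcal F$ is the adjoint of multiplication by $f$ modulo $z^L$. This multiplication is onto, because $F_0$ has full row rank. Hence
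$$u'Q_L^{-1}u=\min\{\|v\|_2^2:fv\equiv u\}.$$

The space $\{v:fv\equiv0\}$ has codimension $mL$ in $(H^2)^p$. By (4) it contains $\Psi(H^2)^p$, which has the same codimension. The two spaces are therefore equal. For any solution $v$ of $fv\equiv u$, the minimum is thus
$$\operatorname{dist}(v,\Psi(H^2)^p)^2=\|\Theta v\bmod z^L\|_2^2 .$$

Choose a polynomial $g_*$ with $fg_*\equiv I$, and put $X=\Theta g_*\bmod z^L$. Taking $v=g_*u$ gives the formula. Since $f(I-g_*f)\equiv0$, we have $\Theta(I-g_*f)\equiv0$, which says $Xf\equiv\Theta$. Also $\Psi X\equiv z^Lg_*\equiv0$. ∎

### A.4 Small Values of the Gaussian Series

Cover the unit disc by discs $\Omega$ with centers $z_\Omega$ and radii $h_\Omega/4$, where $h_\Omega=1-|z_\Omega|$. Choose them so that the doubled discs $2\Omega$ have bounded overlap. On $2\Omega$, the function $h$ is comparable to $h_\Omega$.

Call $\Omega$ *real* if $2\Omega$ meets the real axis. There are $O(2^j)$ discs with $h_\Omega\in(2^{-j-1},2^{-j}]$, and $O(1)$ of them are real. Put
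$$\Delta(z)=\det(hff^*)^{1/2}.$$

**Lemma 5.** *The following bounds hold uniformly.*

1. *If $z$ lies in a non-real disc and $0<\gamma<2(d+1)$, then $\mathbb E\Delta(z)^{-\gamma}\le K_\gamma$.*
2. *For all non-real $z$, $\mathbb E\Delta(z)^{-5/2}\le K(1+h/|\operatorname{Im}z|)^{3/4}$.*
3. *For all $\Omega$, $\mathbb E(\inf_\Omega\Delta)^{-1/4}\le K$. In particular, $f$ almost surely has full row rank throughout the disc.*

*Proof.* The entries of $\sqrt hf(z)$ are independent planar Gaussians. The covariance of each has trace $1$ and smaller eigenvalue
$$\nu^2=\tfrac12\big(1-h/|1-z^2|\big).$$
Since $|1-z^2|^2=h^2+4(\operatorname{Im}z)^2$, we have $\nu\ge\min\{1,|\operatorname{Im}z|/h\}/K$.

The number $\Delta$ is the product of the distances from each row to the span of the earlier rows. Given the earlier rows, such a distance is the norm of a projection onto a complex subspace of dimension $j$, where $j$ runs from $p$ down to $d+1$.

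Let $\Sigma$ be the real covariance of this projection, and let $\mathcal J$ be multiplication by the imaginary unit. Then $\Sigma\succeq\nu^2I$ and $\Sigma+\mathcal J\Sigma\mathcal J'=I$. So at least $j$ of its $2j$ eigenvalues are at least $1/2$. The squared distance therefore stochastically dominates
$$\tfrac12\chi_j^2+\nu^2\tilde\chi_j^2, \tag{6}$$
with independent chi-square variables. This proves claim 1.

For claim 2, the first summand of (6) suffices when $j\ge3$. The case $j=2$ occurs at most once. There, the weighted AM–GM inequality bounds the power $-5/4$ of (6) by $K\chi_2^{-7/4}(\nu\tilde\chi_2)^{-3/4}$, whose mean is at most $K\nu^{-3/4}$.

For claim 3, let
$$Y=1+\sup_{2\Omega}\big(h^{1/2}\|f\|+h^{3/2}\|\dot f\|\big).$$
Cauchy's formula on the circle of radius $3h_\Omega/4$ about $z_\Omega$ shows that all moments of $Y$ are bounded uniformly in $\Omega$.

On $2\Omega$, $\Delta$ is comparable to the norm of the vector of maximal minors of $\sqrt{h_\Omega}f$. That norm is at most $KY^m$ and is Lipschitz with constant $KY^m/h_\Omega$. Let $\mu$ be its infimum on $\Omega$. The norm is then at most $2\mu$ on a subdisc of $2\Omega$ of radius $h_\Omega\mu/(KY^m)$. Hence
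$$\mu^{-1/2}\le KY^{2m}h_\Omega^{-2}\int_{2\Omega}\Delta^{-5/2}\,dA .$$
This also holds when $\mu=0$, since the integral then diverges. By claim 2, the normalized integral has bounded mean. Take square roots and apply Cauchy–Schwarz. ∎

### A.5 The Main Estimate

**Lemma 6.** *There is $\varepsilon>0$, depending only on $m,p$, such that for each $L\ge2$, with probability at least $1-\delta$,*
$$\sum_i(i+1)^{1+\varepsilon}\|H_i\|_F^2\le KL^\alpha .$$

*Proof.* Choose $s$ with
$$\max\{1/2,d/p\}<s<\min\{1,(d+1)/3\}.$$
Since $1+\alpha=p/d$, we can then choose $\varepsilon\in(0,\alpha)$ with $s(1+\alpha-\varepsilon)>1$.

**An integral formula.** By Lemma 5, $g=f^*(ff^*)^{-1}$ is smooth in the disc. It satisfies
$$fg=I,\qquad\bar\partial g=(I-gf)\dot f^*(ff^*)^{-1},\qquad f\,\bar\partial g=0 .$$
By Lemma 4, $\Theta-Xf=z^LE$ with $E$ analytic. Hence $Eg=z^{-L}(\Theta g-X)$ and $E\bar\partial g=\Psi^{-1}\bar\partial g$ for $z\ne0$.

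Let $R=1-1/L$. For $0\le k<L$, Stokes' theorem applied to $z^kEg$ gives
$$H_k=\frac1{2\pi\mathrm i}\oint_{|z|=R}z^{k-L}\Theta g\,dz-\frac1\pi\int_{|z|<R}z^k\,\Psi^{-1}\bar\partial g\,dA. \tag{7}$$

**The contour term.** We have $\|\Theta\|\le1$ and $R^{-L}\le4$. By Parseval's identity, this term contributes at most $KL^{1+\varepsilon}\int\|g(Re^{\mathrm i\theta})\|^2d\theta$ to the weighted sum.

Now $\|g\|^2\le h(h\|f\|^2)^{m-1}\Delta^{-2}$. Hölder's inequality and Lemma 5(2) give
$$\mathbb E\|g\|^2\le Kh(1+h/|\operatorname{Im}z|)^{3/5}.$$
The integral of this over $\theta$ is at most $K/L$. The expected contribution is therefore at most $KL^\varepsilon\le KL^\alpha$.

**The area integrand.** Fix $z\ne0$. By (4), $\Psi(z)$ maps $\ker f_L(z)$ onto $\ker f(z)$. In orthonormal bases adapted to these kernels it is block triangular. The block acting on the orthogonal complements has determinant of modulus
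$$|z|^{mL}\big(\det f_Lf_L^*/\det ff^*\big)^{1/2}.$$
Since $|\det\Psi|=|z|^{mL}$, the block acting on the kernels has determinant of modulus $(\det ff^*/\det f_Lf_L^*)^{1/2}$.

Each of the $d$ singular values of the latter block is at most $\|\Psi\|$. This bounds the smallest of them from below. As the columns of $\bar\partial g$ lie in $\ker f$, we obtain
$$\|\Psi^{-1}\bar\partial g\|\le\frac{\|\Psi\|^{d-1}\|f_L\|^m}{(\det ff^*)^{1/2}}\cdot\frac{\|\dot f\|\,\|f\|^{2m-2}}{\det ff^*}.$$

For $|z|<R$ we have $Lh\ge1$. By Lemmas 2 and 3, the four variables
$$(Lh)^{\alpha/2}\|\Psi\|,\qquad L^{-1/2}\|f_L\|,\qquad h^{1/2}\|f\|,\qquad h^{3/2}\|\dot f\|$$
have all moments bounded uniformly in $z$ and $L$. Since $m-\alpha(d-1)=\alpha$, it follows that
$$\|\Psi^{-1}\bar\partial g\|\le(Lh)^{\alpha/2}h^{-1/2}\,\Upsilon(z)\,\Delta(z)^{-3}, \tag{8}$$
where $\Upsilon(z)$ also has uniformly bounded moments of every order.

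**Summation over the discs.** For a polynomial $\psi$, the submean inequality and bounded overlap give
$$\sum_\Omega h_\Omega^{2+\varepsilon}\sup_\Omega|\psi|^2\le K\int|\psi|^2h^\varepsilon dA\le K\sum_k(k+1)^{-1-\varepsilon}|\psi_k|^2 .$$
By Cauchy–Schwarz and duality, every integrable function $\mu$ on the disc satisfies
$$\sum_k(k+1)^{1+\varepsilon}\Big|\int z^k\mu\,dA\Big|^2\le K\sum_\Omega h_\Omega^{-2-\varepsilon}\Big(\int_\Omega|\mu|\,dA\Big)^2 .$$

Apply this entrywise to the area term of (7). By (8), its contribution is at most
$$KL^\alpha\sum_\Omega h_\Omega^{1+\alpha-\varepsilon}I_\Omega^2,\qquad I_\Omega=h_\Omega^{-2}\int_{\Omega\cap\{|z|<R\}}\Upsilon\Delta^{-3}dA .$$

For non-real discs, $\mathbb EI_\Omega^{2s}\le K$. This follows from Jensen's and Hölder's inequalities and Lemma 5(1), because $2s>1$ and $6s<2(d+1)$. Since $s<1$, the $s$-th moment of the sum over these discs is at most
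$$K\sum_j2^j2^{-js(1+\alpha-\varepsilon)}<\infty .$$

For real discs, bound $\Delta$ below by its infimum. Lemma 5(3) and Cauchy–Schwarz give $\mathbb EI_\Omega^{1/24}\le K$. There are $O(1)$ real discs per scale, so their sum has a bounded moment of order $1/48$. Markov's inequality completes the proof. ∎

### A.6 Proof of Theorem 1

It suffices to treat large $L$, since finitely many values can be absorbed into $K$.

**The case $p>m$.** The upper bound in (a) follows from (5) and Lemma 6.

For the lower bound, write $\Psi X=z^Lg_0$ with $g_0$ a polynomial. Multiplying $\Theta-Xf=z^LE$ by $\Psi$ gives $I=g_0f+\Psi E$. Evaluate this at $0$ on a unit vector in $\ker F_0$. It follows that $\|E(0)\|\ge1/\|\Psi(0)\|$.

On the other hand, $E(0)$ equals the coefficient of $z^L$ in $\Theta$, which has norm at most $1$, minus $\sum_iH_iF_{i+1}$. By Lemma 3 at $z=0$, with probability $1-\delta$,
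$$\frac{L^\alpha}K\le\Big(\sum_i\|H_i\|\,\|F_{i+1}\|\Big)^2\le\sum_i(i+1)^{1+\varepsilon/2}\|H_i\|_F^2\cdot\sum_i\frac{\|F_{i+1}\|^2}{(i+1)^{1+\varepsilon/2}} .$$
The last sum has bounded mean. With $\theta=\varepsilon/(2+2\varepsilon)$, Hölder's inequality and Lemma 6 bound the preceding sum by
$$\Big(\sum_i\|H_i\|_F^2\Big)^\theta(KL^\alpha)^{1-\theta}.$$
Therefore $\sum_i\|H_i\|_F^2\ge L^\alpha/K$. By (5), some unit vector $e\in\mathbb R^m$ satisfies $\gamma:=e'(Q_L^{-1})_{00}e\ge L^\alpha/K$. This proves (a).

For (b), take $x=Q_L^{-1}(e,0,\dots,0)$. Then $x'Q_Lx=\gamma$ and $\|x\|_2\ge\gamma$. By (5), Cauchy–Schwarz and Lemma 6,
$$\sum_j\|x_j\|\le\Big(\sum_i\|H_i\|\Big)^2\le KL^\alpha .$$
Normalizing $x$ gives (b).

**The case $p\le m$.** If $p<m$, take $x=(e,0,\dots,0)$ with $F_0'e=0$.

Let $p=m$. The bound (6), now with $j\ge1$, gives $\mathbb E|\log\Delta(z)|\le K$ uniformly in $z$. If $\det f$ has no zero in $|z|\le R$, the mean value property gives
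$$\frac m2\log\frac1{1-R^2}=\log\Delta(0)-\frac1{2\pi}\int\log\Delta(Re^{\mathrm i\theta})\,d\theta .$$
By Markov's inequality, this has probability below $\delta$ for some fixed $R<1$.

Outside that event, choose $|\zeta|\le R$ and a complex unit vector $e$ with $f(\zeta)'e=0$. Put $x_j=\zeta^je$ for $j<L$. For $k<L$,
$$\|(\mathcal Fx)_k\|\le\sum_{j\ge L-k}R^{k+j}\|F_j\|,$$
and the right side has mean at most $KR^L$. Either the real or the imaginary part of $x$ has norm at least $1/\sqrt2$. Normalizing that part gives (b). ∎

## B From the Delay Line to Arbitrary Dynamics

### B.1 An Embedding

Choose state coordinates with $\mathbf P=\mathbf I$. Then $\mathbf A\mathbf A'+\mathbf B\mathbf B'=\mathbf I$. So $\mathbf A$ is a contraction, and $\mathbf I-\mathbf A'\mathbf A=\mathbf E'\mathbf E$ for a matrix $\mathbf E$ with $m$ rows.

The map $v\mapsto x=(\mathbf E\mathbf A^jv)_{j\ge0}$ is an isometry onto a space $\mathcal V$ of sequences. It carries $\mathbf A$ to $\mathcal S$. The matrix $\sum_jF_j'\mathbf E\mathbf A^j$ has independent standard Gaussian entries, so we may take it to be $\mathbf C$. Then $\mathbf C\mathbf A^kv=(\mathcal Fx)_k$. Thus *the $\sigma_i$ are the singular values of $\mathcal F$ restricted to $\mathcal V$*.

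In Brunovsky form, choose $\mathbf E=\mathbf E_0\otimes\mathbf I_m$. The entries of $\mathbf E(\mathbf I-z\mathbf A)^{-1}v$ then lie in $\mathcal K$. Counting dimensions gives $\mathcal V=\mathcal K^m$.

We need two estimates. For state dimension $n$ and $R=(1+\rho(\mathbf A))/2$,
$$\|\mathcal Fx\|_2\le\sum_j\|F_j\|\,\|\mathcal S^jx\|_2,\qquad\|\mathbf A^k\|\le\frac{3^nR^k}{1-R}. \tag{9}$$
The first is the triangle inequality.

For the second, let $b_A$ be the Blaschke product of the eigenvalues of $\mathbf A$. Each of its factors has modulus at least $1/3$ on $|\zeta|=R$. For $|z|>R$, put
$$\psi(z)=\frac{b_A(z)}{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{\zeta^k\,d\zeta}{b_A(\zeta)(z-\zeta)} .$$
This is $b_A$ times the sum of the principal parts of $z^k/b_A$. So $\psi$ extends analytically to the closed disc, and $z^k-\psi$ is divisible by $b_A$. Since $b_A(\mathbf A)=0$, we have $\mathbf A^k=\psi(\mathbf A)$. Von Neumann's inequality gives $\|\mathbf A^k\|\le\|\psi\|_\infty$, and (9) follows.

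### B.2 Proof of Theorem 2

**(a)** Let $L_1=\lceil K_2L\rceil$, with $K_2$ large. By Theorem 1, with probability $1-\delta$ we have $\operatorname{Tr}Q_{L_1}^{-1}\le KL_1^\alpha$. Let $\lambda\ge L_1^{-\alpha}/K$ be the smallest eigenvalue of $Q_{L_1}$.

Split a unit vector $x\in\mathcal V$ as $x^{\rm head}+x^{\rm tail}$, where the head consists of the first $L_1$ terms. Then
$$\|x^{\rm tail}\|_2\le\|\mathbf A^{L_1}\|,\qquad\|\mathcal Fx^{\rm tail}\|_2\le\sum_j\|F_j\|\,\|\mathbf A^{\max\{j,L_1\}}\| .$$

Put $Y=e^n/(1-\rho(\mathbf A))$, so that $Y\ge e$ and $L\le Y^2$. By (9), the last sum has mean at most $KK_2Y^{5-K_2/2}$. For $K_2$ large, with probability $1-\delta$ every unit $x\in\mathcal V$ therefore satisfies
$$\|x^{\rm head}\|_2\ge\tfrac12,\qquad\|\mathcal Fx^{\rm tail}\|_2\le\tfrac14\sqrt\lambda .$$
Hence $\|\mathcal Fx\|_2\ge\|\mathcal Fx^{\rm head}\|_2/2$. The min-max principle gives $\sum_i\sigma_i^{-2}\le16\operatorname{Tr}Q_{L_1}^{-1}$.

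**(b)** The lower bound follows from (a).

On $|z|=1/2$ we have $|b|\le\beta^n$, where $\beta=(1+2\rho)/(2+\rho)<1$. So the Taylor coefficients of $b$ satisfy $|b_j|\le2^j\beta^n$. Choose $L_0=\lfloor n/K\rfloor$ with $2^{L_0}\beta^n\le e^{-n/K}$. Let $x$ be the vector of Theorem 1(b) with $L=L_0$, and put
$$e=x-\Pi x=bP_+(\bar bx).$$

Only $b_0,\dots,b_{L_0-1}$ enter $P_+(\bar bx)$, so $\|e\|_\infty\le Ke^{-n/K}$. This also bounds $\|\mathcal S^je\|_2$ for every $j$. For $j\ge L_0$ we have in addition $\|\mathcal S^je\|_2=\|\mathcal S^j\Pi x\|_2\le\|\mathbf A^j\|$. By (9) and Markov's inequality, $\|\mathcal Fe\|_2\le Ke^{-n/K}$ with probability $1-\delta$.

Normalizing $\Pi x$ gives $x_\star\in\mathcal K^m$ with
$$\|x_\star\|_2=1,\qquad\|x_\star\|_\infty\le K,\qquad\|\mathcal Fx_\star\|_2^2\le\begin{cases}Kn^{-\alpha},&p>m,\\Ke^{-n/K},&p\le m.\end{cases} \tag{10}$$
This proves the upper bounds. ∎

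## C Sample Complexity

### C.1 Proof of Lemma 1

On the circle, put $x^\sharp=b\bar z\bar x$. On $\mathcal K$ this map reverses the numerator, so it is an isometry of $\mathcal K$. Since $z\varphi=b\overline{\varphi^\sharp}$,
$$Mx=b\,P_+(\overline{\varphi^\sharp}x). \tag{11}$$

For $x$ with real coefficients, $\Gamma_\varphi x=P_+(\varphi\bar x)$. This vanishes for $x\in bH^2$. For $x\in\mathcal K$ it gives $\Gamma_\varphi x^\sharp=P_+(\overline{\varphi^\sharp}x)$. This proves the first claim.

The $k$-th coefficient of $P_+(\overline{\varphi^\sharp}x)$ is the vector of inner products of $\mathcal S^kx\in\mathcal K$ with the entries of $\varphi^\sharp$. Under (2), these entries are independent standard Gaussian vectors in $\mathcal K$. The vector $(\mathcal Fx)_k$ pairs $\mathcal S^kx$ with $r$ independent white noise sequences, which gives the same joint law. ∎

### C.2 Proof of Theorem 3

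By Lemma 1 and (10), there is a unit $x\in\mathcal K$ with $\|x\|_\infty\le K_3$ and $\|Mx\|_2\le s$. Here $s^2=Kn^{-1/(r-1)}$ for $r\ge2$, and $s^2=Ke^{-n/K}$ for $r=1$.

By (3), at each point of the circle the real or imaginary part of the first entry of $\varphi$ has variance at least $n/K$. So the set where $\|\varphi\|^2\le\gamma n$ has expected measure at most $K\sqrt\gamma$. For a small constant $\gamma$, its measure is below $1/(2K_3^2)$ with probability $1-\delta$. Then $\|\varphi x\|_2^2\ge\gamma n/2$, and hence
$$\|\Pi(z\varphi x)\|_2^2\ge\gamma n/2-s^2\ge n/K .$$

Let $t=\min\{1/(2K_3),1/(2s\sqrt N)\}$. Keep $\mathbf D$, and define the second system by
$$\tilde q=q(1+tzx),\qquad\tilde c=c+tq\,\Pi(z\varphi x).$$
These polynomials have the required degrees, and $\tilde q(0)=1$. On the closed disc $1/2\le|\tilde q/q|\le3/2$, so the second system is stable. Moreover,
$$\tilde c/\tilde q-\varphi=-\frac{t\,Mx}{1+tzx},\qquad\text{so}\qquad\|\tilde c/\tilde q-\varphi\|_2\le N^{-1/2}.$$

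The Kullback–Leibler divergence between the two trajectory laws is at most $\frac N2\|\tilde c/\tilde q-\varphi\|_2^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

On the other hand, $\|(\tilde c-c)/q\|_2^2\ge t^2n/K$, and the weights $1/|q|$ and $1/|\tilde q|$ are comparable. After enlarging $K$, no estimate has loss below $t^2n/K$ for both systems. Under one of them, the loss is therefore at least this large with probability at least $1/4$. ∎

### C.3 Proof of Theorem 4

**Step 1: the regressions.** We use [3, Lemma C.2]. It states that the Gram matrix of $N_1$ consecutive standard Gaussian input windows is at least $(N_1/2)I$ when $N_1\ge KTm\log^2(2Tm)\log^2(2Nm)$, with failure probability tending to zero as $N_1\to\infty$. Thus both of our Gram matrices are at least $(N/6)I$.

Condition on the inputs. Then $e_i=\varphi^{(i)}-\varphi$ is a fixed bias plus a centered Gaussian polynomial whose coefficient covariance is at most $(6/N)I$. The two Gaussian parts are independent.

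The truncated part of each output has second moment at most $N^{-2}$. Its regression coefficients therefore have norm at most $K/N$ with probability $1-\delta$. So each bias has supremum norm at most $K\sqrt T/N\le KN^{-1/2}$.

For the Gaussian parts, apply Bernstein's inequality for polynomials and a union bound over $O(T)$ points of the circle. With probability $1-\delta$,
$$\|e_i\|_\infty^2\le KT\log(2T)/N. \tag{12}$$
By the assumption on $N$, we may take $\|e_i\|_\infty\le\gamma\min\{1,s_n\}/\ell$, where $\gamma$ is as small a constant as we wish.

**Step 2: the preliminary denominator.** By [19], a stable rational function has a stable approximation of order at most $n$ whose Hankel operator is a best approximation among all operators of rank at most $n$. Hence
$$\|\Gamma_{\varphi^{(0)}}-\Gamma_\varphi\|\le2\|e_1\|_\infty\le\eta s_n,\qquad\eta=2\gamma/\ell .$$
In particular, $\varphi^{(0)}$ has order exactly $n$.

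For a unit $x\perp\mathcal K_0$, Lemma 1 gives $s_n\|\Pi x\|_2\le\|\Gamma_\varphi x\|_2\le\eta s_n$. Since $\mathcal K$ and $\mathcal K_0$ have equal dimension, $\|\Pi-\Pi_0\|\le\eta$.

We claim that $w=q/q_0$ is bounded above and below. Let $k_\zeta=\sqrt{1-|\zeta|^2}/(1-\bar\zeta z)$. On the circle $\bar b_0b=\bar w/w$, so
$$\|\Pi_0^\perp(bwk_\zeta)\|_2=\|P_+(\bar wk_\zeta)\|_2=|w(\zeta)| .$$
Since $bwk_\zeta\perp\mathcal K$, it follows that
$$|w(\zeta)|^2\ge(1-\eta^2)\|wk_\zeta\|_2^2\ge(1-\eta^2)\Big(|w(\zeta)|^2+(1-|\zeta|^2)^2|\dot w(\zeta)|^2\Big).$$
The last step keeps the first two Taylor coefficients of $w$ after a Möbius change of variable. Thus $|\dot w/w|\le2\eta/(1-|\zeta|)$.

If $b_0(\zeta)=0$, then $k_\zeta\in\mathcal K_0$, so $|b(\zeta)|=\|\Pi^\perp k_\zeta\|_2\le\eta\le1/2$. By (3), this forces $1-|\zeta|\ge(1-\rho(\mathbf A))/(4n)$. Consequently $|\dot w/w|\le5n^2/(1-\rho(\mathbf A))$ on the closed disc.

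Integrate along a radius from $w(0)=1$, switching from the first bound to the second at distance $(1-\rho(\mathbf A))/n^2$ from the circle. This gives $|\log w|\le4\eta\ell+5\le6$, which proves the claim.

**Step 3: the linear equations.** Let $M_0x=\Pi_0^\perp(z\varphi x)$ on $\mathcal K_0$. Since $\mathcal K_0=w\mathcal K$, for $x\in\mathcal K$ the quantity
$$\|M_0(wx)\|_2=\operatorname{dist}(wz\varphi x,w\mathcal K^r)$$
is comparable to $\|Mx\|_2$. So the singular values of $M_0$ are within absolute constant factors of the $s_i$.

Also $\|M_i-M_0\|\le\|e_i\|_\infty$. For $\gamma$ small, the pseudoinverse $M_1^+$ therefore satisfies
$$\|M_1^+\|_F^2\le K\sum_is_i^{-2},\qquad\|M_1^+M_2-I\|\le\tfrac12 .$$

Put $x_*=(w-1)/z\in\mathcal K_0$. Then $\varphi(1+zx_*)=c/q_0\in\mathcal K_0^r$. The equation in the algorithm becomes
$$M_1^+M_2(\hat x-x_*)=-M_1^+\Pi_0^\perp(we_2).$$
Given the inputs, the Gaussian part of $e_2$ is independent of $M_1$, $\Pi_0$ and $w$. Its covariance bound, the bias bound and Markov's inequality give
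$$\|\hat x-x_*\|_2^2\le\frac KN\sum_is_i^{-2},\qquad\|\Pi_0(we_2)\|_2^2\le\frac{Kn}N .$$

The theorem now follows from the bounds on $w$ and the identities
$$\frac{\hat q-q}{q_0}=z(\hat x-x_*),\qquad\frac{\hat c-c}{q_0}=\Pi_0\big(we_2+z\varphi^{(2)}(\hat x-x_*)\big).\qquad∎$$

### C.4 Proofs of Corollaries 1 and 2

Take $T=\lceil n\log^2N\rceil$. In coordinates with $\mathbf P=\mathbf I$ we have $\|\mathbf C\mathbf A^k\mathbf B\|_F\le\|\mathbf Z\|_F\|\mathbf A^k\|$, and $\|\mathbf Z\|_F^2\le Kn$ with probability $1-\delta$. By (9), the tail condition of Theorem 4 holds for $n\ge K$.

**Corollary 1.** The proof of (12) does not use the Brunovsky structure. So the estimated block Hankel operator has error below $\theta=\sqrt{T/N}\log N$. For $p>m$ and the stated $N$, Theorem 2(a) gives $\sigma_{\min}>2\theta$. By Weyl's inequality, the state dimension is the number of estimated singular values above $\theta$.

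For $p\le m$, discard the balanced states belonging to $\sigma_{\min}$. This gives a stable system of smaller dimension within $2\sigma_{\min}$ in $H^\infty$ norm [19]. Apply Theorem 2(b) and the divergence bound of Section C.2.

**Corollary 2.** Lemma 1 and Theorem 2(a), with one input and $r$ outputs, give $\sum_is_i^{-2}\le Kn^{1/(r-1)}$.

By (3), $\varphi$ has variance at most $Kn$ at each point of the circle. By (9) and $\|\mathbf A\|\le1$, we have $\|\dot\varphi\|_\infty\le Kn^{5/2}$. A union bound over $n^3$ equally spaced points gives $\|\varphi\|_\infty^2\le Kn\log n$. Substitute these bounds into Theorem 4. ∎

### C.5 Proof of Theorem 5

Let $v(z)=\sum_j\mathbf C_jz^{j-1}$, listed as a vector with $r$ entries, so that $\varphi^\sharp=v/q$. With probability $1-\delta$, both $\|v\|$ and its Lipschitz constant on the closed disc are at most $\Lambda=Kn^2$.

Use the constant and linear coefficients of two entries of $v$. For every $z$ and $\epsilon\in(0,1)$, they give
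$$\mathbb P(\|v(z)\|\le2\epsilon)\le K\Big(\frac\epsilon\tau\Big)^2\min\Big\{1,\frac\epsilon{\tau|\operatorname{Im}z|}\Big\}^2 .$$
The expected area of $\{\|v\|\le2\epsilon\}$ in the disc is therefore at most $K(\epsilon/\tau)^3$.

If $\min\|v\|\le\epsilon$ and the Lipschitz bound holds, this area is at least $(\epsilon/\Lambda)^2/K$. That event has probability at most $K\epsilon\Lambda^2/\tau^3$. So with probability $1-\delta$,
$$\frac{\tau^3}{Kn^4}\le\|v(z)\|\le Kn^2\qquad\text{for all }|z|\le1 .$$

We use the quantitative form of Carleson's corona theorem [22]. If an analytic vector function satisfies $\epsilon\le\|v\|\le1$ in the disc, there is an analytic $g$ with $\sum_jg_jv_j=1$ and $\|g\|_\infty\le K_0\epsilon^{-K_0}$, where $K_0$ is absolute. After rescaling, we obtain such a $g$ with $\|g\|_\infty\le(n/\tau)^K$. It does not depend on $q$.

For any stable $q$ and any $x\in\mathcal K$,
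$$x=\sum_jP_+\Big(\overline{qg_j}\;P_+\big(\overline{\varphi_j^\sharp}x\big)\Big).$$
By (11), $\|x\|_2\le\|q\|_\infty\|g\|_\infty\|Mx\|_2$, which is the claimed bound on $s_n$. ∎
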